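# Dendritic trafficking in reciprocal excitatory networks: a sharp worst-case limit on the local stability of synaptic scaling and growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons hold their activity near a set point by scaling their synapses and by growing or retracting neurites. In a network the two feedback loops interact, because a neuron that grows also changes the input of its neighbours. We study networks of the trafficking neurons of Aljaberi, O'Leary and Forni, with reciprocal excitatory connections and recurrent gain $\varepsilon<1$. We find a number $\Gamma$, computed from one neuron, that decides worst-case stability. If $\Gamma<1$ for every neuron, an equilibrium is locally exponentially stable, whatever the size and geometry of the network. If $\Gamma>1$ for a neuron whose recurrent input increases with its length, then copies of it, differing in field geometry and synaptic density, form an unstable planar network. For constant cargo capacity, a fixed trafficking kernel of mean lag $T$, and vanishing leaks, the fastest growth rate that is stable in all reciprocal networks is asymptotic to $(2(1-\varepsilon)/3)^{3/2}/T$ as $\varepsilon\to1$. We also construct networks that are unstable for all sufficiently slow growth.

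## I. INTRODUCTION

A developing neural circuit must keep its activity in range while its wiring changes. Synaptic scaling contributes by multiplying all the inputs of a neuron by a common factor [2]. Structural plasticity contributes by extending and retracting neurites, which creates and removes connections [3]. Scaling depends on cargo that is made in the soma and carried along the dendrites. It therefore acts with a lag [4], and it oscillates when its gain is high [5], [6].

Aljaberi, O'Leary and Forni [1] combined the two mechanisms in one model. Their stability theorem requires weak scaling and slow growth. Their simulations show that growth can damp the oscillations of scaling, and that stability is lost when the two timescales approach each other. Their motivation is the stability of large networks, but their model contains one neuron, whose length stands in for its connectivity. This leaves open how much timescale separation a network needs, and whether separation is enough.

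Networks of growing, overlapping neuritic fields were introduced by van Ooyen and van Pelt [7], who found oscillations caused by hysteresis in the electrical activity. Related models grow towards criticality, with convergence observed in simulation [8]. Harnack et al. [9] showed that, for fixed connectivity, stronger recurrence requires slower homeostasis. Homeostatic rewiring has been analysed by mean-field methods [10], and its interplay with scaling by experiment and simulation [11]. We know of no earlier stability condition for the two mechanisms that covers arbitrary geometry.

We give such a condition and show that it cannot be improved. It concerns local stability in reciprocal excitatory networks with recurrent gain below one. The converse is a worst-case statement, and it uses networks with strongly heterogeneous synaptic densities. For constant cargo capacity the condition has two explicit consequences. When leaks vanish, trafficking sets a speed limit on growth, which we determine near criticality with its exact constant. When growth is slow and scaling is not too fast, the admissible static gain of growth has an exact threshold, which is cubic in the static gain of scaling.

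The sufficiency proof uses diagonal dominance [12], in the spirit of scalable stability certificates [13]. The converse builds on the idea of string instability [14], [15]. Its main task is to realize the worst case using only symmetric overlaps of discs in the plane.

Sections II and III set up the neuron and the network. Section IV states the results and Section V concludes. All proofs are in the appendix.

## II. SYNAPTIC SCALING

We recall the neuron of [1], allowing a branched dendrite and a variable synaptic input. All parameters and functions may differ between neurons. We omit the neuron index where possible.

### A. Cargo trafficking

Let $m_0$ be the cargo in the soma and $m_1,\dots,m_n$ the cargo in dendritic compartments of capacity $c$. Transport with crowding is described by

$$
\begin{aligned}
\dot m_0&=u-m_0(c-m_1)-\omega_m m_0,\\
\dot m_k&=\mathbf 1_{k=1}\,m_0(c-m_1)+\frac1{c^2}\sum_{l=1}^n\big[v_{lk}m_l(c-m_k)-v_{kl}m_k(c-m_l)\big]-\omega_m m_k .
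\end{aligned}\tag{1}
$$

Here $u$ is the production rate, $\omega_m>0$ is the degradation rate, and $v_{kl}\ge0$ is the transport rate from $k$ to $l$. In [1] the compartments form a chain.

### B. Channel synthesis and activity

The average channel density $g$ and the calcium concentration $x$ satisfy

$$
\dot g=\frac1n\sum_{k=1}^n\gamma_km_k-\omega_g g,\qquad x=h(gI), \tag{2}
$$

where $\gamma_k,\omega_g>0$ and $I$ is the synaptic input. The function $h$ is positive and $C^1$, with $h'>0$. The sigmoidal calcium map of [1] is an example, with $I\equiv1$.

### C. Regulation

Production follows a leaky integral of the calcium error,

$$
\dot u=k_ue-\omega_uu,\qquad e=\theta-x, \tag{3}
$$

with target $\theta$ and $k_u,\omega_u>0$.

## III. STRUCTURAL PLASTICITY AS NETWORK GROWTH

As in [1], the neurite length obeys

$$
\tau\dot L=\phi(e)-\omega_LL,\qquad c=c(L), \tag{4}
$$

where $\tau,\omega_L>0$ and $\phi$ is $C^1$ with $\phi(0)=0$ and $\phi'>0$. The capacity law is any $C^1$ function that is positive for $L>0$. It is $c=L/n$ in [1]. When $c$ is constant, growth acts through connectivity alone.

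We connect $N$ neurons by

$$
I_i=I_i^0+\nu_i\sum_{j\ne i}A_{ij}(L_i,L_j)\,\sigma_jx_j . \tag{5}
$$

Here $I_i^0>0$ is the external input, $\nu_i>0$ and $\sigma_j>0$ are the postsynaptic and presynaptic densities, and $A_{ij}$ measures the contact between two neuritic fields. We set $A_{ii}=0$.

**Assumption 1 (reciprocity).** Each $A_{ij}$ is nonnegative, $C^1$ and nondecreasing in both arguments, and $A_{ij}(L_i,L_j)=A_{ji}(L_j,L_i)$.

The main example is the geometry of [7], which is also the motivation for (4) in [1]. In a *disc network*, neuron $i$ occupies a planar disc $D_i$ of radius $r_i(L_i)$, where $r_i$ is positive, increasing and $C^1$. The centres are fixed and distinct, and $A_{ij}$ is the area of $D_i\cap D_j$.

At an equilibrium, two numbers summarize how a neuron is embedded in the network:

$$
\varepsilon=\frac{h'g\,(I-I^0)}{x},\qquad \lambda=h'g\,\frac{\partial I}{\partial L}. \tag{6}
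$$

The derivative is taken in the neuron's own length, with all activities fixed. The *recurrent gain* $\varepsilon$ is the relative response of the neuron to a common relative change in the activity of its neighbours. In a linear network of identical neurons it is the branching parameter [8], and $\varepsilon=1$ is criticality. The number $\lambda$ is the activity gained through connections per unit of growth.

**Assumption 2.** At the equilibrium considered, every neuron has $u>0$, $0\le m_k\le c$ for $k\geq 1$, and $\varepsilon<1$.

The last condition makes $x$ locally a $C^1$ function of the state (Appendix, Part 1). Near the equilibrium, (1)–(5) is therefore an ordinary differential equation.

## IV. NETWORK HOMEOSTASIS BY SCALING AND GROWTH

Let $G_u(s)$ and $G_L(s)$ be the transfer functions from $u$ and $L$ to $g$, obtained by linearizing (1) and the first equation of (2) with $c=c(L)$. Define

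$$
C(s)=h'I\left(\frac{k_uG_u(s)}{s+\omega_u}+\frac{\phi'G_L(s)}{\tau s+\omega_L}\right),\qquad
B(s)=\frac{\lambda\phi'}{\tau s+\omega_L}.
$$

Thus $C$ is the loop gain of the isolated neuron, and $B$ is the loop gain of growth through connectivity. Put $\Delta=1+C+B$ and

$$
\Gamma=\sup_{\operatorname{Re}s\ge0}\ \frac{\varepsilon+|B(s)|}{|\Delta(s)|}, \tag{7}
$$

with $\Gamma=\infty$ if $\Delta$ has a zero with $\operatorname{Re}s\ge0$.

A *copy* of a neuron has the same equations (1)–(4) and the same $I^0$. At equilibrium it has the same state, the same $I$ and the same $\lambda$, hence the same $\varepsilon$ and $\Gamma$. Copies may differ in position, radius function and densities. We call an equilibrium *unstable* if its Jacobian has an eigenvalue with positive real part.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\Gamma_i<1$ for every neuron, the equilibrium is locally exponentially stable.

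(b) If some neuron has $\varepsilon>0$, $\lambda>0$ and $\Gamma>1$, there is a finite disc network of copies of that neuron whose equilibrium is unstable.

Apart from the borderline value $\Gamma=1$, the theorem identifies the neurons with $\varepsilon,\lambda>0$ that are stable in every reciprocal network.

To express it in terms of timescales, write $H=G_u/G_u(0)$. This is the Laplace transform of a probability density, which we call the trafficking kernel. Its mean $T=-H'(0)$ is the lag from production to channel density, including transport and molecular lifetimes. The rates of scaling and growth, and their static gains, are

$$
a=h'Ik_uG_u(0),\qquad b=\frac{\lambda\phi'}{\tau},\qquad K_u=\frac a{\omega_u},\qquad K_L=\frac{\lambda\phi'}{\omega_L}.
$$

For constant capacity, with $\omega_b=\omega_L/\tau$,

$$
C(s)=\frac{aH(s)}{s+\omega_u},\qquad B(s)=\frac b{s+\omega_b}. \tag{8}
$$

The first consequence of Theorem 1 is that *trafficking sets a speed limit on growth*. The leaks $\omega_u$ and $\omega_b$ are small in [1]. Given $\varepsilon$ and $H$, we therefore call a pair $a,b>0$ *safe* if (7)–(8) give $\Gamma\le1$ along some sequence $(\omega_u,\omega_b)\to(0,0)$. If a pair is not safe, Theorem 1(b) applies for all sufficiently small leaks.

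**Theorem 2.** Let the capacity be constant and $0<\varepsilon<1$.

(a) Let $\beta=\max\{b/(a+b),\,K_L/(K_u+K_L)\}$. For any leaks, $\Gamma<1$ whenever

$$
(\varepsilon+aT)^2+\beta^2<1. \tag{9}
$$

(b) Every safe pair satisfies

$$
\Big(\frac{\varepsilon}{1+aT}\Big)^2+\Big(\frac b{a+b}\Big)^2\le1 .
$$

(c) Fix $H$, and let $b^*(\varepsilon)$ be the supremum of $b$ over safe pairs. Then

$$
b^*(\varepsilon)\sim\frac1T\left(\frac{2(1-\varepsilon)}3\right)^{3/2}\qquad\text{as }\varepsilon\to1. \tag{10}
$$

This rate is attained asymptotically with equal leaks and $\Gamma<1$. Any family of safe pairs with $b\sim b^*$ has $a\sim2(1-\varepsilon)/(3T)$.

The number $\beta$ is the share of the feedback carried by growth. For small $aT$ and small equal leaks, (a) and (b) place the stability boundary at the circle $\varepsilon^2+\beta^2=1$. Scaling must therefore be fast compared with growth, and slow compared with trafficking. Near criticality, the fastest safe growth has three distinct timescales:

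$$
T\ \ll\ \frac1a\asymp\frac T{1-\varepsilon}\ \ll\ \frac1b\asymp\frac T{(1-\varepsilon)^{3/2}} .
$$

At $\varepsilon=0.98$ the leading-order values are $1/a\approx75\,T$ and $1/b\approx650\,T$. Dendritic morphology enters (10) only through $T$. The growth loop $B$ contains no trafficking lag. It inherits the limit because it depends on scaling for its stability.

The second consequence is that *timescale separation alone does not stabilize a network*. Equilibria do not depend on $\tau$, so we can slow growth down with everything else fixed.

**Theorem 3.** Consider a neuron as in Assumption 2, with $\varepsilon,\lambda>0$.

(a) Let the capacity law be arbitrary, for instance $c=L/n$. If $\lambda$ is large enough, the other data being fixed, there is one disc network of copies that is unstable for all sufficiently large $\tau$.

(b) For constant capacity, such a network exists whenever $K_L>K^*$, where

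$$
K^*=2(1+K_u)\left(\frac{(1+K_u)^2}{\varepsilon^2}-1\right).
$$

If instead $K_L<K^*$ and $\varepsilon+aT<1$, then $\Gamma<1$ for all sufficiently large $\tau$.

Part (a) holds however small $k_u$ and $\varepsilon$ are, and changing $\lambda$ does not affect the isolated neuron. So no bounds on $k_u$ and $\tau$ computed from the isolated neuron can guarantee stability in all networks. If $\varepsilon+aT<1$, the networks of Theorem 3 are stable when their lengths are frozen, so growth causes the instability. Part (b) complements the simulations of [1]. There growth stabilizes scaling, while here scaling stabilizes growth.

The third consequence is that *the instability can persist forever, even without hysteresis in the activity*.

**Proposition 1.** Let Assumption 1 hold for all real lengths. Suppose that in every neuron the capacity is constant, the production term in (1) is $\max(u,0)$, and $h$ is bounded and concave with $0<h(0)<\theta$. Consider the states with $m_0,g\ge0$ and $0\le m_k\le c$ for $k\geq 1$.

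Then the state determines the activities uniquely, all solutions are bounded, and there is at most one equilibrium. If this equilibrium is unstable, its unstable eigenvalues are non-real, and for almost every initial state the solution does not converge.

**Remark 1.** Theorems 1(b), 2(b,c) and 3 describe the worst case. The densities in our disc networks span many orders of magnitude, and particular networks can do much better. For example, take identical neurons of constant capacity at the vertices of a regular polygon. If $\varepsilon+aT<1$, a uniform equilibrium is stable for every $\tau$.

**Remark 2.** Heterogeneity is not needed if connections may be directed. Under the hypotheses of Theorem 1(b), there is also an unstable rotation-invariant directed ring of identical copies.

## V. CONCLUSIONS

In reciprocal excitatory networks with recurrent gain below one, the worst-case local stability of scaling and growth is decided by the single-neuron quantity $\Gamma$. For constant capacity and vanishing leaks, it gives the asymptotically exact speed limit (10), which orders the timescales of trafficking, scaling and growth. It also shows that slow growth can be unstable unless scaling has enough static gain. We have not treated inhibition or the borderline $\Gamma=1$. Conditions for global convergence remain open.

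## APPENDIX: PROOFS

Part 1 reduces the linearized network to two stochastic matrices. Part 2 realizes the worst pair of matrices with discs. Parts 3 and 4 evaluate $\Gamma$. Parts 5 and 6 prove the proposition and the remarks.

We repeatedly use Hurwitz's theorem: if holomorphic functions on a domain converge locally uniformly to a function that is not identically zero, then every zero of the limit is a limit of their zeros.

### Part 1: linearization and proof of Theorem 1(a)

*The activity equation.* The Jacobian of the map $x\mapsto(h_i(g_iI_i))_i$ is nonnegative, and it sends the positive vector $x$ to $(\varepsilon_ix_i)_i$. Its spectral radius is therefore less than one. By the implicit function theorem, $x$ is locally a $C^1$ function of the state.

*The trafficking kernel.* Under Assumption 2, the equilibrium equations give $m_0>0$, $m_1<c$ and $g>0$. The Jacobian of (1) in $m$ has nonnegative off-diagonal entries and column sums $-\omega_m$. It is therefore Hurwitz, and $G_u$ has a nonnegative, exponentially decaying impulse response. The shortest path $u\to m_0\to m_1\to g$ gives

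$$
G_u(s)=\frac{\gamma_1(c-m_1)}{n\,s^3}\big(1+O(1/s)\big)\qquad(s\to\infty). \tag{11}
$$

So $G_u(0)>0$, and $H$ is the Laplace transform of a probability density with mean $T$. In particular,

$$
|H(s)|\le1,\qquad|1-H(s)|\le T|s|\qquad(\operatorname{Re}s\ge0). \tag{12}
$$

It follows that

$$
\operatorname{Re}\Big(1+\frac{aH(s)}{s+\omega_u}\Big)\ge1-aT\qquad(\operatorname{Re}s\ge0). \tag{13}
$$

*The network.* Regard $\delta x$ as an input to the linearized state equations. Their state matrix is block triangular with Hurwitz diagonal blocks. Hence, for $\operatorname{Re}s\ge0$, we can eliminate all states from the eigenvalue problem. In particular, $\delta u=-k_u\delta x/(s+\omega_u)$ and $\delta L=-\phi'\delta x/(\tau s+\omega_L)$.

Write $\ell_{ij}=\partial A_{ij}/\partial L_j$, $\tilde\nu_i=h_i'g_i\nu_i$ and $w_i=\sigma_ix_i$. Then $s$ is an eigenvalue exactly when the system

$$
\Delta_i\,\delta x_i=\tilde\nu_i\sum_j\Big(\sigma_jA_{ij}-\frac{w_j\ell_{ij}\phi_j'}{\tau_js+\omega_{L,j}}\Big)\delta x_j
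$$

has a nonzero solution. By reciprocity, (6) reads

$$
\varepsilon_j=\frac{\tilde\nu_j}{x_j}\sum_iw_iA_{ij},\qquad\lambda_j=\tilde\nu_j\sum_iw_i\ell_{ij}.
$$

In the variables $y_i=w_i\,\delta x_i/\tilde\nu_i$, the system becomes

$$
\Delta_i\,y_i=\sum_j\big(\varepsilon_jP_{ij}-B_jQ_{ij}\big)y_j, \tag{14}
$$

where

$$
P_{ij}=\frac{w_iA_{ij}}{\sum_kw_kA_{kj}},\qquad Q_{ij}=\frac{w_i\ell_{ij}}{\sum_kw_k\ell_{kj}}. \tag{15}
$$

Both matrices are column stochastic. If a denominator vanishes, then $\varepsilon_j=0$ or $B_j=0$ respectively, and we take any probability vector for that column.

Taking moduli in (14) and summing over $i$ gives

$$
\sum_i|\Delta_i||y_i|\le\sum_j(\varepsilon_j+|B_j|)|y_j|. \tag{16}
$$

If every $\Gamma_i<1$, this forces $y=0$. The Jacobian is then Hurwitz, which proves Theorem 1(a). ∎

With frozen lengths the terms $B$ and $G_L$ are absent. Then (13) and (16) give stability whenever every neuron has $\varepsilon+aT<1$, as stated after Theorem 3.

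### Part 2: an unstable geometry and proof of Theorem 1(b)

In a disc network with equal activities, column $j$ of $P$ is proportional to $\sigma_i\operatorname{area}(D_i\cap D_j)$. Column $j$ of $Q$ is proportional to $\sigma_i\operatorname{length}(D_i\cap\partial D_j)$. Thus $P$ and $Q$ depend only on the discs and the densities $\sigma_i$.

**Lemma 1.** Let $p,q$ be rational functions with $p(\infty)\in(0,1)$, $q(\infty)=0$ and $q\not\equiv0$. Suppose that $|p|+|q|>1$ somewhere in $\operatorname{Re}s>0$. Then there are finitely many discs and densities, with all denominators in (15) positive, such that $\det(\mathrm{Id}-pP-qQ)$ vanishes at a point of $\operatorname{Re}s>0$ where $p$ and $q$ are finite.

The idea is to send the $p$-signal to the right and the $q$-signal upwards through a lattice. All paths to a given site then arrive in phase, so their moduli add. Two further discs return the amplified signal to the origin.

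*Step 1: the discs.* Fix integers $n_1,n_2\ge1$, put $\mu=n_1+3n_2$, and let $t>0$ be small.

- For $0\le j\le n_1+1$ and $0\le k\le n_2+1$, the lattice disc $(j,k)$ has radius $1$, centre $(\tfrac32j,(2-t^2)k)$ and density $t^{-j-3k}$. Within the lattice it meets only its horizontal and vertical neighbours.
- The disc $Y$ has radius $\frac18$ and density $t^{-4\mu-12}$. Its centre is that of $(n_1,n_2)$ plus $(\frac98-d^2)(\frac35,\frac45)$, where $d=t^{\mu+3}$. For small $t$, all other lattice centres are at distance more than $1.2$ from it. So $Y$ meets no other lattice disc.
- The disc $Z$ has centre $(R,R)$, radius $\sqrt2R$ and density $t^2$.

Every lattice centre except the origin has coordinate sum at least $\frac32>\sqrt2$. We can therefore fix $R$ so large that, for all small $t$, the interior of $Z$ contains $Y$ and all lattice discs except $(0,0)$. The circle $\partial Z$ passes through the centre of $(0,0)$ and meets no other lattice disc, nor $Y$.

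*Step 2: the limit $t\to0$.* Two discs of fixed radii that overlap to a small depth $d^2$ form a lens with area of order $d^3$ and arcs of order $d$. Consider the columns of a lattice disc. After division by its own density, the unnormalized entries have the following orders, for those neighbours that exist.

| | right | up | left | down | $Z$ |
|---|---|---|---|---|---|
| $P$ (areas) | $t^{-1}$ | $1$ | $t$ | $t^6$ | $O(t^2)$ |
| $Q$ (arcs) | $t^{-1}$ | $t^{-2}$ | $t$ | $t^4$ | $O(t^2)$ |

The columns of $(n_1,n_2)$ have one more entry, from $Y$. It is at least of order $t^{-3}$ in both, so it dominates.

In both columns of $Y$, the entry from $Z$ has order $t^2$. The entry from $(n_1,n_2)$ is $O(t^{-\mu}d)=O(t^3)$.

In the $P$-column of $Z$, the entry from $Y$ has order $t^{-4\mu-12}$, and the others are $O(t^{-\mu-4})$. The $Q$-column of $Z$ has a single nonzero entry, at $(0,0)$.

Hence $(P,Q)$ converges to a pair $(P^0,Q^0)$ whose columns are unit vectors, located as follows.

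| column | $P^0$ | $Q^0$ |
|---|---|---|
| $j\le n_1,\ k\le n_2$, except $(n_1,n_2)$ | right | up |
| $(n_1,n_2)$ | $Y$ | $Y$ |
| $Y$ | $Z$ | $Z$ |
| $Z$ | $Y$ | $(0,0)$ |
| $j=n_1+1,\ k\le n_2$ | up | up |
| $j\le n_1,\ k=n_2+1$ | right | right |
| $(n_1+1,n_2+1)$ | left | left |

The sites in the last three rows point only to each other. So $\mathrm{Id}-pP^0-qQ^0$ is block triangular, and it is singular whenever the block of the remaining discs is singular. The kernel equations of that block are

$$
y_{00}=q\,y_Z,\qquad y_{jk}=p\,y_{j-1,k}+q\,y_{j,k-1}\quad\text{for }(j,k)\neq(0,0),
$$

$$
y_Y=(p+q)\,y_{n_1n_2}+p\,y_Z,\qquad y_Z=(p+q)\,y_Y,
$$

where terms with a negative index are zero. By Pascal's rule, $y_{jk}=\binom{j+k}{j}p^jq^k\,y_{00}$. There is therefore a solution with $y_Z=1$ whenever

$$
\binom{n_1+n_2}{n_1}p^{n_1}q^{n_2}=\chi,\qquad\text{where }\ \chi=\frac{1-p(p+q)}{q\,(p+q)^2}. \tag{17}
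$$

*Step 3: solving (17).* We use the standard argument for limits of zeros of exponential sums, as in [16]. By the hypotheses on $p$ and $q$, $\chi$ is a well-defined nonzero rational function. Let $\Omega$ be the open right half-plane with the zeros and poles of $p,q,\chi$ removed. It is connected, and it contains a point $s_1$ at which $|p|+|q|>1$.

At $s_1$, the function

$$
\vartheta\mapsto\Big(\frac{|p|}{\vartheta}\Big)^{\vartheta}\Big(\frac{|q|}{1-\vartheta}\Big)^{1-\vartheta}
$$

takes the value $|p|+|q|$ when $\vartheta=|p|/(|p|+|q|)$. Choose positive integers $k_1,k_2$ with $k_1/(k_1+k_2)$ close enough to this $\vartheta$ that

$$
\psi=\frac{(k_1+k_2)^{k_1+k_2}}{k_1^{k_1}k_2^{k_2}}\,p^{k_1}q^{k_2}
$$

satisfies $|\psi(s_1)|>1$. Since $\psi(\infty)=0$ and $\Omega$ is connected, there is $s_2\in\Omega$ with $|\psi(s_2)|=1$.

Take $(n_1,n_2)=(Mk_1,Mk_2)$. Equation (17) becomes $c_M\psi^M=\chi$, where $c_M>0$ and $\log c_M=O(\log M)$ by Stirling's formula. Choose holomorphic logarithms of $\psi$ and $\chi$ on a small disc in $\Omega$ about $s_2$. The number $\log\psi(s_2)$ is purely imaginary, so there are integers $j_M$ with $2\pi\mathrm ij_M/M\to\log\psi(s_2)$. Then

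$$
\log\psi+\frac{\log c_M-\log\chi-2\pi\mathrm ij_M}{M}\ \longrightarrow\ \log\psi-\log\psi(s_2)
$$

locally uniformly. The limit is nonconstant and vanishes at $s_2$. By Hurwitz's theorem, (17) has a solution in $\Omega$ for all large $M$.

Fix such an $M$. The function $\det(\mathrm{Id}-pP^0-qQ^0)$ then has a zero in $\Omega$. It is not identically zero, because its value at infinity is $\det(\mathrm{Id}-p(\infty)P^0)\ne0$. By Hurwitz's theorem again, a zero in $\Omega$ persists for small $t>0$. This proves the lemma. ∎

*Proof of Theorem 1(b).* Put $p=\varepsilon/\Delta$ and $q=-B/\Delta$. Then $p(\infty)=\varepsilon$, $q(\infty)=0$ and $q\not\equiv0$. Since $\Gamma>1$, continuity gives a point of the open right half-plane with $|p|+|q|>1$.

Take the discs and densities of Lemma 1, with radii $r_i^*$. Give every cell the equations, the external input and the equilibrium state of the chosen neuron, whose length we call $L^*$. Choose $\nu_i>0$ so that (5) gives the prescribed input $I$. This is possible because $\varepsilon>0$ means $I>I^0$. Set

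$$
r_i(L)=r_i^*\exp\big(\kappa_i(L-L^*)\big),
$$

with $\kappa_i>0$ chosen to give the prescribed $\lambda$. The result is an equilibrium of a disc network of copies. By Lemma 1, (14) has a nonzero solution for some $s$ with $\operatorname{Re}s>0$. ∎

### Part 3: proof of Theorem 2

*(a)* Let $\operatorname{Re}s\ge0$ and $W=a/(s+\omega_u)+b/(s+\omega_b)$. Since $\operatorname{Re}W\ge0$, we have $|1+W|^2\ge1+|W|^2$. By (12), $|\Delta-1-W|\le aT$. In particular, $|\Delta|\ge1-aT>0$ under (9). Moreover,

$$
\operatorname{Re}\frac WB=1+\frac ab\operatorname{Re}\frac{s+\omega_b}{s+\omega_u}\ge1+\frac ab\min\Big\{1,\frac{\omega_b}{\omega_u}\Big\}=\frac1\beta,
$$

so $|B|\le\beta|W|$. Let $\rho<1$ be the square root of the left side of (9). By the Cauchy–Schwarz inequality,

$$
\varepsilon+aT+|B|\le\rho\sqrt{1+|W|^2}\le\rho\,(|\Delta|+aT).
$$

Hence $\varepsilon+|B|\le\rho|\Delta|$, and $\Gamma\le\rho<1$.

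*(b)* Let $(a,b)$ be safe. Letting the leaks tend to zero at a fixed $s$ gives

$$
\varepsilon|s|+b\le|s+b+aH(s)|\qquad(\operatorname{Re}s\ge0,\ s\neq0). \tag{18}
$$

At $s=\mathrm i\omega$ with $\omega>0$, the bound $|H|\le1$ yields

$$
(\varepsilon\omega+b)^2\le(a+b)^2+\big(\omega+a\operatorname{Im}H(\mathrm i\omega)\big)^2. \tag{19}
$$

By (12), the last term is at most $\omega^2(1+aT)^2$. The claim follows from

$$
\sup_{\omega>0}\frac{(\varepsilon\omega+b)^2}{(a+b)^2+\omega^2(1+aT)^2}=\Big(\frac{\varepsilon}{1+aT}\Big)^2+\Big(\frac b{a+b}\Big)^2 .
$$

*(c)* Put $\eta=1-\varepsilon$. For the lower bound, take equal leaks and

$$
a=\frac{2\eta}{3T},\qquad b=a\sqrt{1-(1-\eta/3)^2}.
$$

Then $\varepsilon+aT=1-\eta/3$ and $\beta<b/a$, so (9) holds. Also $b\sim(2\eta/3)^{3/2}/T$.

For the upper bound, we first show that every safe pair has $a=O(\eta)$. By (18) and the triangle inequality,

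$$
|1+aH(s)/s|\ge\varepsilon\qquad(\operatorname{Re}s>0).
$$

By (11), for large $|s|$ we can write $H(s)/s=f(1/s)^4$, where $f$ is holomorphic near $0$ with $f(0)=0$ and $f'(0)>0$. For small $\zeta>0$, the equation $f(1/s)=\zeta^{1/4}\exp(-\mathrm i\pi/4)$ has a solution with $\arg s$ close to $\pi/4$. So in the right half-plane $H(s)/s$ takes every value in some interval $[-\zeta_0,0)$ that depends only on $H$. Thus $|1-a\zeta|\ge\varepsilon$ for all $\zeta\in(0,\zeta_0]$, which forces $a\le\eta/\zeta_0$.

Now take any safe pairs with $\eta\to0$, and write $a=\alpha\eta/T$ and $b=\xi\eta^{3/2}/T$. We have just shown that $\alpha$ is bounded. Fix $\hat\omega>0$ and use (19) at $\omega=\hat\omega\sqrt\eta/T$. Since $\operatorname{Im}H(\mathrm i\omega)=-\omega T+O(\omega^3)$, we obtain

$$
2b(\varepsilon\omega-a)\le a^2+\omega^2\big(2\eta-2aT+O(\eta^2)\big).
$$

After multiplication by $T^2/\eta^2$, this is

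$$
2\xi\,(\varepsilon\hat\omega-\alpha\sqrt\eta)\le\alpha^2+2(1-\alpha)\hat\omega^2+O(\eta).
$$

So $\xi$ is bounded too. Every limit point $(\alpha,\xi)$ satisfies $2\xi\hat\omega\le\alpha^2+2(1-\alpha)\hat\omega^2$ for all $\hat\omega>0$. Letting $\hat\omega\to\infty$ gives $\alpha\le1$. Optimizing over $\hat\omega$ then gives

$$
\xi\le\alpha\sqrt{2(1-\alpha)}\le(2/3)^{3/2}.
$$

The last inequality is an equality only at $\alpha=2/3$. This proves (10) and the statement about $a$. ∎

### Part 4: proof of Theorem 3

Put $z=1+\tau s/\omega_L$, $\kappa=1+K_u$ and $K_c=h'I\phi'G_L(0)/\omega_L$. Then $B=K_L/z$. As $\tau\to\infty$,

$$
\Delta\ \longrightarrow\ \Delta_\infty(z)=\kappa+\frac{K_c+K_L}z
$$

locally uniformly on $\operatorname{Re}z\ge1$.

Suppose that, for some $z$ with $\operatorname{Re}z\ge1$,

$$
\varepsilon|z|+K_L>|\kappa z+K_c+K_L|. \tag{20}
$$

By continuity we may take $\operatorname{Re}z>1$. Apply Lemma 1 in the variable $z-1$, with $p=\varepsilon/\Delta_\infty$ and $q=-B/\Delta_\infty$. Build the network of copies as in Part 2. Its geometry and its equilibrium do not depend on $\tau$.

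The function $\det(\Delta_\infty\mathrm{Id}-\varepsilon P+BQ)$ has a zero with $\operatorname{Re}z>1$, and it is nonzero at infinity. By Hurwitz's theorem, $\det(\Delta\,\mathrm{Id}-\varepsilon P+BQ)$ has such a zero for all large $\tau$. So this one network is unstable for all large $\tau$.

*(a)* Take $z=1+\mathrm i\omega K_L$ and let $\lambda\to\infty$, so that $K_L\to\infty$. The ratio of the two sides of (20) tends to $(1+\varepsilon\omega)/\sqrt{1+\kappa^2\omega^2}$. This exceeds one for small $\omega>0$.

*(b)* Here $K_c=0$. With $\rho=|z|$ and $\operatorname{Re}z\ge1$,

$$
|\kappa z+K_L|^2-(\varepsilon\rho+K_L)^2\ \ge\ (\kappa^2-\varepsilon^2)\rho^2-2\varepsilon K_L\rho+2\kappa K_L, \tag{21}
$$

with equality when $\operatorname{Re}z=1$. The right side is smallest at $\rho=\varepsilon K_L/(\kappa^2-\varepsilon^2)$, where it equals

$$
\frac{\varepsilon^2K_L\,(K^*-K_L)}{\kappa^2-\varepsilon^2}.
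$$

If $K_L>K^*$, this value is negative and the minimizer exceeds $2\kappa/\varepsilon>1$. So (20) holds at a point with $\operatorname{Re}z=1$.

Now let $K_L<K^*$ and $\varepsilon+aT<1$. Suppose that $\Gamma\ge1$ along a sequence $\tau\to\infty$. The ratio in (7) tends to $\varepsilon<1$ as $s\to\infty$. So for each such $\tau$ there is a point with $\operatorname{Re}s\ge0$ and $|\Delta|\le\varepsilon+|B|$.

Along a subsequence, the corresponding values of $z$ either tend to infinity or converge. In the first case $B\to0$, and (13) gives $1-aT\le\varepsilon$, a contradiction. In the second case the limit satisfies $|\kappa z+K_L|\le\varepsilon|z|+K_L$. This contradicts (21), whose right side is positive. ∎

### Part 5: proof of Proposition 1

*Well-posedness.* For a given state, an activity vector exists by Brouwer's theorem, since $h$ is bounded. Suppose $x$ and $\tilde x$ are two such vectors, with $\rho=\max_i\tilde x_i/x_i>1$. Concavity and $h(0)>0$ give $\tilde x_i\le h_i(\rho g_iI_i)<\rho x_i$ for every $i$, a contradiction. So $x$ is unique.

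Concavity also gives $\varepsilon_i<1$ at every state. Hence $x$ is $C^1$ in the state, and the vector field is locally Lipschitz. The stated set is forward invariant. Since $x$ is bounded, so are $u$ and $L$, then the total cargo, and then $g$.

*Uniqueness of the equilibrium.* Every equilibrium has $u>0$. Otherwise $g=0$ and $x=h(0)<\theta$, and (3) would give $u>0$. Thus Assumption 2 holds.

By the sign pattern and column sums found in Part 1, (1) is order preserving and contracts the $\ell^1$ norm on the stated set. Its steady state is therefore unique and nondecreasing in $u$. Consequently, across equilibria, $g_i$ and $L_i$ are nonincreasing functions of $x_i$.

Put $R_i=\sum_jA_{ij}w_j$. Then

$$
\frac{R_i}{w_i}=\frac1{\nu_i\sigma_i}\left(\frac{h_i^{-1}(x_i)}{g_ix_i}-\frac{I_i^0}{x_i}\right)
$$

is a strictly increasing function of $x_i$.

Suppose there are two equilibria, and mark the second with tildes. We may assume that $\tilde x_i>x_i$ for some $i$. Let $\varsigma_i=1$ for such $i$ and $\varsigma_i=-1$ otherwise. Then

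$$
\sum_i\varsigma_i\,(w_i\tilde R_i-\tilde w_iR_i)>0 .
$$

Expand this sum over unordered pairs $\{i,j\}$, using reciprocity. A pair with $\varsigma_i=\varsigma_j$ contributes

$$
\varsigma_i(\tilde A_{ij}-A_{ij})(w_i\tilde w_j+\tilde w_iw_j)\le0,
$$

because $A_{ij}$ is nondecreasing in the lengths. A pair with $\varsigma_i=1$ and $\varsigma_j=-1$ contributes

$$
(\tilde A_{ij}+A_{ij})(w_i\tilde w_j-\tilde w_iw_j)\le0 .
$$

This is a contradiction.

*Non-convergence.* For real $s\ge0$, (8) gives $B,C\ge0$, so $\Delta>\varepsilon+|B|$. By (16) there is no real nonnegative eigenvalue.

Suppose the equilibrium is unstable. By the centre-stable manifold theorem [17, Theorem III.7], the forward orbits that stay in a small neighbourhood of it lie in a manifold of positive codimension. Any convergent solution converges to this equilibrium, so it lies in that manifold at some integer time. Each time map of the flow is locally bi-Lipschitz onto its image. The initial states of convergent solutions therefore lie in a countable union of null sets. ∎

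### Part 6: the remarks

*Remark 1.* On a regular polygon, $P$ and $Q$ are symmetric and stochastic, so their eigenvalues lie in $[-1,1]$. Let $\operatorname{Re}s\ge0$. Then $\operatorname{Re}B\ge0$, and (13) gives

$$
\operatorname{Re}\,y^*\big[(1+C)\,\mathrm{Id}-\varepsilon P+B\,(\mathrm{Id}+Q)\big]y\ \ge\ (1-aT-\varepsilon)\|y\|^2 .
$$

So (14) has only the zero solution.

*Remark 2.* Place $N$ copies on a ring, with $\sigma=\nu=1$. Neuron $i$ receives a constant connection from $i+j_1$, and a connection $F(L_i+L_{i+j_2})$ from $i+j_2$. Choose $F$ positive and increasing, so that at equilibrium it carries a fraction $\vartheta$ of the recurrent input and has the slope that gives $\lambda$. With $z_k=\exp(2\pi\mathrm ij_k/N)$, the first Fourier mode has the characteristic equation

$$
\Delta=\varepsilon\big((1-\vartheta)z_1+\vartheta z_2\big)-Bz_2 .
$$

Since $\Gamma>1$ and the ratio in (7) tends to $\varepsilon$ at infinity, some $s$ with $\operatorname{Re}s>0$ has $|\Delta|=\varepsilon+|B|$. This $s$ solves the equation for $\vartheta=0$ and suitable $z_1,z_2$ of modulus one. The equation fails at infinity, so the root is isolated. By Hurwitz's theorem it persists for small $\vartheta>0$ and nearby $N$th roots of unity, which exist for large $N$. ∎
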